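# Minimax-Rate Federated Distillation in the High-Privacy Local Model: One Bit per Client and a Root-Mean-Square Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated ensemble distillation can weight each client by the odds of a discriminator trained against a shared generator. We determine which generator to use, and what accuracy is attainable, when each client's entire dataset is protected by $\epsilon$-local differential privacy with $\epsilon\le1$. Consider binary classification with $K$ clients, $n$ examples per client, arbitrary client-specific label rules, and feature distributions in a known family $\mathcal P$ of atomless distributions. Suppose that $d$ and $K$ exceed an absolute constant and $K\le2^{d/10}$. Then the minimax excess risk, in the worst case over classes of VC dimension at most $d$, is within absolute constant factors of

$$\sup_{\rho_1,\dots,\rho_N\in\mathcal P}\frac1N\int\sqrt{\rho_1^2+\dots+\rho_N^2}\;+\;\min\Big\{1,\sqrt{d/n}\Big\},\qquad N=\lceil K\epsilon^2/d\rceil .$$

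The lower bound allows unlimited interaction. The upper bound uses public randomness, one round and one bit per client. Its generator is the normalized root mean square of a nearly maximizing tuple. It follows that $O(d/\epsilon^2)$ clients suffice at every fixed accuracy exactly when the client odds against some generator are uniformly integrable. Otherwise, some fixed accuracy requires exponentially many clients in $d$.

## 1. Introduction

In federated learning (FL), a server trains one model from data held by many clients, whose distributions may differ widely. Ensemble distillation (Lin et al., 2020) handles this heterogeneity by labeling an auxiliary dataset with a weighted vote of the client models. FedGO (Jang et al., 2025) obtains the weights from a generator $p_g$ shared by the server. Client $k$ trains a discriminator whose odds ideally equal $p_k/p_g$. For a convex loss, weighting the locally optimal models by these odds gives an ensemble at least as good as the best single model.

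That work leaves two questions open. The first concerns privacy. FedGO measures leakage by client-level local differential privacy (LDP), but it has no accuracy guarantee under this constraint, and its authors name private distillation as future work. The constraint is severe. With one example per client, some classes of VC dimension $d$ require $2^{\Omega(d)}$ clients (Kasiviswanathan et al., 2011). The general method that avoids this barrier through larger local datasets assumes identically distributed clients (Ghazi et al., 2021).

The second question concerns the generator. With ideal discriminators and no privacy, $p_g$ cancels from the weights, so any generator with enough support will do. Under privacy it no longer cancels, because the noise must scale with the size of the odds.

We show that one quantity answers both questions. Our results concern binary classification, equally sized clients and pure $\epsilon$-LDP with $\epsilon\le1$. The contributions are as follows.

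- **The minimax rate for every atomless family.** We define a heterogeneity profile $\Gamma_N(\mathcal P)$ of the family $\mathcal P$ of possible client feature distributions. It determines the minimax excess risk, in the worst case over VC classes, up to absolute constants (Theorem 3.4). This holds for every known family of atomless distributions when $d,K$ are large and $K\le2^{d/10}$. The lower bound covers fully interactive protocols with messages of any length.

- **An order-optimal generator.** The rate is attained by the normalized root mean square of $N$ nearly maximally diverse members of $\mathcal P$ (Theorem 3.3). This generator can be far from the pooled distribution that a GAN would be trained to reproduce.

- **A one-bit protocol.** Each client sends one private bit about a public random labeling of generated samples. The server then performs one weighted empirical risk minimization (ERM). No client needs to learn its true odds (Theorem 3.7).

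- **Necessity of a generator.** In the setting of Theorem 3.4, either some generator has uniformly integrable client odds and linearly many clients suffice, or every protocol needs exponentially many clients at some fixed accuracy (Corollary 3.6).

## 2. System Model and Related Work

**Federated Learning.** Let $\mathcal X$ be a standard Borel space. Let $\mathcal H$ be a class of measurable maps $\mathcal X\to\{\pm1\}$ with VC dimension at most $d$, where $d\ge1$ is an integer. We take $\mathcal H$ countable to avoid measurability questions.

Client $k\in[K]$ has a distribution $Q_k$ on $\mathcal X\times\{\pm1\}$ and an independent dataset $S_k\sim Q_k^n$. Its feature marginal $p_k$ belongs to a nonempty family $\mathcal P$, and its label rule $\eta_k(x)=\mathbf E_{Q_k}[y\mid x]$ is arbitrary. The objective is

$$\mathcal L(h)=\frac1K\sum_{k=1}^KQ_k\big(h(x)\ne y\big)=\frac{1-c(h)}2,\qquad c=\frac1K\sum_kc_k,\qquad c_k(h)=\mathbf E_{Q_k}[y\,h(x)].$$

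We identify finitely many measures with their densities under any common dominating measure, and set $\operatorname{sign}(0)=1$. The letter $C$ denotes absolute constants.

**Client-Level Local Privacy.** The server and the clients exchange finitely many bit strings over any number of rounds, using public and private coins. The transcript $\tau$ consists of all messages and all coins seen by the server. A protocol is $\epsilon$-LDP if, for every value of those coins, replacing one client's whole dataset changes the probability of each message sequence by a factor of at most $e^\epsilon$. This is the fully interactive model (Joseph et al., 2019).

The probability of a message sequence factors over the clients. After rescaling the factors, $\tau$ therefore has a density of the form

$$\prod_{k=1}^Kq_k(\tau,S_k),\qquad 1\le q_k\le e^\epsilon,\tag{1}$$

with respect to a measure that does not depend on the data. Our lower bounds use only (1).

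The output $\hat h$ may be any classifier determined by $\tau$. The protocol may depend on $\mathcal P$, $\mathcal H$ and all parameters. Public unlabeled data from any fixed distribution count as public coins. We study

$$\mathcal E(\mathcal P;d,K,n,\epsilon)=\sup_{\mathcal H}\ \inf_{\epsilon\text{-LDP}}\ \sup_{Q_1,\dots,Q_K}\ \mathbf E\Big[\mathcal L(\hat h)-\inf_{h\in\mathcal H}\mathcal L(h)\Big].$$

**Odds Weighting.** The optimal discriminator between $p_k$ and $p_g$ has odds $\Phi_k=p_k/p_g$ (Goodfellow et al., 2014). FedGO uses the weights $w_k^*=\Phi_k/\sum_i\Phi_i$, which implement the distribution-weighted rule of Mansour et al. (2008).

**Private Learning.** Table 1 lists the closest results. Other work on user-level privacy treats particular estimation problems (Cummings et al., 2022; Kent et al., 2024).

*Table 1. General results on private classification at excess risk $\alpha$.*

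| Work | Setting | Result |
|---|---|---|
| Ghazi et al. (2021) | Client-level LDP, identical clients, realizable labels | $O(r/\epsilon^2)$ clients with $\tilde O(r^3/\alpha^2)$ examples each, for representation dimension $r$ |
| Edmonds et al. (2020; 2022) | Noninteractive LDP, one example per client | Complexity of each finite class, up to a factor $\log\lvert\mathcal H\rvert$ and a logarithmic loss in $\alpha$ |
| Blanchard et al. (2026) | Central record-level privacy, one distribution from a family | Generalized smoothness is necessary and sufficient for learning with VC-dependent sample size |
| **Theorem 3.4** | Client-level LDP, heterogeneous clients, agnostic labels, any interaction | Rate for each atomless family up to constants, in the worst case over classes |

Generalized smoothness is equivalent to the uniform integrability in Corollary 3.6, so that condition is due to Blanchard et al. Our contribution is the sharp rate in the client-level local model.

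We use the following standard consequence of the uniform entropy bound for VC classes.

**Theorem 2.1** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). *If $(X_l,Y_l)_{l\le m}$ are i.i.d. in $\mathcal X\times\mathbb R$ and $\mathbf EY_1^2<\infty$, then*

$$\mathbf E\sup_{h\in\mathcal H}\Big|\frac1m\sum_lY_lh(X_l)-\mathbf E[Y_1h(X_1)]\Big|\le C\sqrt{\frac{d\,\mathbf EY_1^2}m}.$$

## 3. Proposed Method

Section 3.1 constructs the generator and states the minimax rate. Section 3.2 gives the protocol that attains it.

### 3.1. Theoretical Results

#### 3.1.1. The Root-Mean-Square Generator

**Definition 3.1** (Heterogeneity profile). For an integer $N\ge1$,

$$\Gamma_N=\Gamma_N(\mathcal P)=\sup_{\rho_1,\dots,\rho_N\in\mathcal P}\frac1N\int\sqrt{\rho_1^2+\dots+\rho_N^2},$$

where repetitions are allowed.

The profile equals $N^{-1/2}$ when $\mathcal P$ has one member. It equals $1$ when $\mathcal P$ contains $N$ mutually singular distributions.

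A private protocol must limit the size of the odds, and doing so discards some client mass.

**Definition 3.2** (Uncovered mass). For distributions $p,p_g$ and $R>0$,

$$u_R(p\,\|\,p_g)=\inf\Big\{1-\int\Phi\,dp_g\ :\ \Phi\ge0,\ \ \Phi p_g\le p,\ \ \|\Phi\|_{L^2(p_g)}\le R\Big\}.$$

Our protocol will pay $u_R$ in bias and about $R/\sqrt N$ in privacy noise. The next theorem optimizes this sum over all generators.

**Theorem 3.3.** *Let $\mathcal P$ be any family. Choose $\rho_1,\dots,\rho_N\in\mathcal P$ such that $\nu=(\sum_i\rho_i^2)^{1/2}$ satisfies $\int\nu\ge(N-1)\Gamma_N$. Put*

$$p_g=\nu\Big/\!\int\nu,\qquad R=\sqrt{5N}\,\Gamma_N.$$

*Then $u_R(p\|p_g)\le5\Gamma_N$ for every $p\in\mathcal P$. Conversely, every generator $p_g'$ and radius $R'$ satisfy*

$$\sup_{p\in\mathcal P}u_{R'}(p\|p_g')+R'/\sqrt N\ge\Gamma_N.\tag{2}$$

The proof is in Appendix A. The idea is that a poorly covered distribution could be appended to the tuple, which would raise the integral by more than maximality permits. Changes of density of this kind go back to Maurey (1974). For a fixed tuple, the normalized root mean square is the information center of order two (Sibson, 1969).

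#### 3.1.2. The Minimax Excess Risk

**Theorem 3.4** (Main theorem). *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal P$ be any nonempty family of atomless distributions. Suppose that*

$$0<\epsilon\le1,\qquad n\ge1,\qquad\min\{d,K\}\ge C_0,\qquad K\le2^{d/10},\tag{3}$$

*and put $N=\lceil K\epsilon^2/d\rceil$. Then*

$$c_0\ \le\ \frac{\mathcal E(\mathcal P;d,K,n,\epsilon)}{\Gamma_N(\mathcal P)+\min\{1,\sqrt{d/n}\}}\ \le\ C_0.$$

*For every class, the upper bound is attained by Algorithm 1 with $m=K$ and the generator and radius of Theorem 3.3.*

The proof is in Appendix C. We outline the lower bound. A sign matrix is hidden in the labels of clients whose features follow a nearly maximizing tuple. Independent sign patterns make the contributions of overlapping clients add in quadrature, so the best classifier has an advantage of order $\Gamma_N$. A private transcript reveals too little about the matrix to realize this advantage.

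The resulting class is too large, so we thin it to $2^d$ random members. The likelihood functions of private transcripts have few parameters, and hence one thinning preserves hardness against all protocols at once.

Jang et al. assume that all clients share a labeling function. Once densities may be perturbed by a factor of two, this assumption does not improve the rate.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, let $\mathcal P'$ consist of the distributions $p'$ with $p'\le2p$ for some $p\in\mathcal P$. Restrict to federations with feature distributions in $\mathcal P'$ and one common deterministic labeling function, which need not lie in $\mathcal H$. The minimax excess risk is still within absolute constant factors of $\Gamma_N(\mathcal P)+\min\{1,\sqrt{d/n}\}$.*

The proof is in Appendix D.

We say that $\mathcal P$ has *uniformly integrable odds* against $p_g$ if every $p\in\mathcal P$ is absolutely continuous with respect to $p_g$ and $\sup_{p\in\mathcal P}p(p/p_g>B)\to0$ as $B\to\infty$.

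**Corollary 3.6.** *For a family $\mathcal P$ of atomless distributions, exactly one of the following holds.*

1. *The odds against some generator are uniformly integrable. Then for each $\alpha\in(0,1)$ there is $A=A(\mathcal P,\alpha)$ such that Algorithm 1, with suitable $R$ and $m$, has expected excess risk at most $\alpha$ for every class whenever $\epsilon\le1$, $K\ge Ad/\epsilon^2$ and $n\ge Cd/\alpha^2$.*
2. *No such generator exists. Then there is $\alpha_0(\mathcal P)>0$ such that $\mathcal E\ge\alpha_0$ throughout the range (3), however large $n$ is.*

### 3.2. Proposed Algorithm

For $U=(x_1,\dots,x_m)$ and $v\in\mathbb R^m$, write $\langle v,h\rangle_U=\frac1m\sum_lv_lh(x_l)$ and $\|v\|_U^2=\frac1m\sum_lv_l^2$. Let $\hat c_k(h)$ be the average of $yh(x)$ over $S_k$.

> **Algorithm 1. One-bit private distillation.**
>
> **Require:** generator $p_g$, radius $R$, distillation set size $m$, and $\kappa=\tanh(\epsilon/2)$.
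>
> 1. Publicly draw $U\sim p_g^m$ and independent vectors $g_1,\dots,g_K\sim\mathcal N(0,I_m)$.
> 2. Client $k$ computes the minimizer $v_k$ of least norm of
> $$\sup_{h\in\mathcal H}\big|\langle v,h\rangle_U-\hat c_k(h)\big|\quad\text{over }\|v\|_U\le2R.$$
> 3. Client $k$ sends a random bit $b_k\in\{\pm1\}$ with mean $\kappa\,\frac{\|v_k\|_U}{2R}\operatorname{sign}(g_k\cdot v_k)$.
> 4. The server forms $s=\sum_kb_kg_k$ and gives $x_l$ the pseudo-label $\operatorname{sign}(s_l)$ with weight $|s_l|$. It returns a weighted ERM $\hat h\in\mathcal H$.

The vector $v_k$ stands in for $\Phi_k\eta_k$, the client's odds times its soft prediction. With $\bar p=\frac1K\sum_kp_k$, the average of these products is $(\bar p/p_g)\sum_kw_k^*\eta_k$. This is the odds-weighted ensemble multiplied by an importance weight.

Step 2 matches correlations with $\mathcal H$ only, as in discrepancy minimization (Mansour et al., 2009). It is a convex problem whose objective is evaluated by two weighted ERM calls. Step 3 is the half-space randomizer of Duchi et al. (2018) in public-coin form (cf. Bassily and Smith, 2015). Answering queries through a Hilbert space follows the factorization principle of Edmonds et al. (2020).

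**Theorem 3.7.** *Let $0<\epsilon\le1$, $R\ge1$ and $m\ge2$. For every generator, class and federation, Algorithm 1 is $\epsilon$-LDP and*

$$\mathbf E\Big[\mathcal L(\hat h)-\inf_{\mathcal H}\mathcal L\Big]\le\frac1K\sum_ku_R(p_k\|p_g)+C\left(\frac R\epsilon\sqrt{\frac dK}+\sqrt{\frac dn}+R\sqrt{\frac{d+\ln m}m}\right).$$

The proof is in Appendix B. The theorem also applies when the server does not know $\mathcal P$ but has public unlabeled data from the pooled distribution.

**Corollary 3.8.** *Assume (3), let $N=\lceil K\epsilon^2/d\rceil$, and suppose the server knows a number $\gamma\in[\Gamma_N(\mathcal P),1]$. Let $U$ consist of $K$ fresh public samples from $\bar p$, and set $R=\sqrt{5N}\,\gamma^{2/3}$. Then Algorithm 1 has expected excess risk at most $C(\gamma^{2/3}+\sqrt{d/n})$.*

Both corollaries are proved in Appendix E.

## 4. Examples

**How Wide Must the Generator Be?** Fix an atomless $p_g$ and write $\Phi=p/p_g$. Table 2 gives the profiles of four families, computed in Appendix E. Its last column applies within the range (3), for small $\alpha$ and $n\ge Cd/\alpha^2$.

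*Table 2. Heterogeneity profiles and the number of clients needed for excess risk $\alpha$.*

| Family $\mathcal P$ | Order of $\Gamma_N$ | Order of $K$ |
|---|---|---|
| $\Phi\le A$, or $\int\Phi^2dp_g\le A$, for an integer $A\ge1$ | $\min\{1,\sqrt{A/N}\}$ | $Ad/(\epsilon^2\alpha^2)$ |
| $\int\Phi^sdp_g\le2$, for fixed $s\in(1,2]$ | $N^{-(s-1)/s}$ | $d/(\epsilon^2\alpha^{s/(s-1)})$ |
| $\mathrm{KL}(p\Vert p_g)\le1$ | $1/\ln(N+2)$ | $e^{\Theta(1/\alpha)}d/\epsilon^2$ |
| All $p\ll p_g$ | $1$ | No $K$ in the range suffices |

The last row corresponds to the support condition of FedGO. That condition suffices for ideal nonprivate weighting, but under privacy it does not prevent an exponential cost.

**The Pooled Distribution as a Generator.** Let $N=t^3$ for an integer $t\ge2$, and let $\mu_0,\mu_1,\dots,\mu_{t^2}$ be atomless distributions carried by disjoint regions. Consider

$$\mathcal P=\{(1-1/t)\mu_0+\mu_i/t:\ 1\le i\le t^2\}.$$

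Suppose a tuple uses member $i$ exactly $N_i$ times. Its integral is at most $\sqrt N+t^{-1}\sum_i\sqrt{N_i}\le2\sqrt N$, so $\Gamma_N\le2N^{-1/2}$.

Now suppose that all members are equally represented among the clients. Then $\bar p$ gives mass $1/N$ to the region of each $\mu_i$ with $i\ge1$. By Cauchy–Schwarz,

$$u_R(p_k\|\bar p)+R/\sqrt N\ge1/t=N^{-1/3}\qquad\text{for every }R.$$

A perfect model of the pooled distribution therefore gives a polynomially weaker bound in Theorem 3.7. The root mean square of a balanced tuple avoids this loss by placing at least half of its mass on the client-specific regions.

## 5. Conclusion

In the range (3), one profile of an atomless family of client distributions determines the worst-case cost of client-level local privacy. The same profile identifies an order-optimal generator. With that generator, one round and one bit per client match every interactive private protocol up to constants. Appendix F discusses the limitations.

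## A. Proof of Theorem 3.3

**Lemma A.1.** *We have $N^{-1/2}\le\Gamma_N\le1$. The sequence $N\Gamma_N$ is nondecreasing, and $\Gamma_N$ is nonincreasing.*

*Proof.* The first claim follows by integrating $\|a\|_1/\sqrt N\le\|a\|_2\le\|a\|_1$. Appending a distribution cannot decrease the integral, which gives the second.

For the third, let $a\in\mathbb R^{N+1}$ be nonzero and let $a_{-i}$ omit coordinate $i$. Then

$$\sum_i\|a_{-i}\|_2\ge\sum_i\frac{\|a_{-i}\|_2^2}{\|a\|_2}=N\|a\|_2.$$

Integrating and taking the supremum gives $(N+1)N\Gamma_N\ge N(N+1)\Gamma_{N+1}$. ∎

*Proof of Theorem 3.3.* For $p\in\mathcal P$, Lemma A.1 gives $\int\sqrt{\nu^2+p^2}\le(N+1)\Gamma_N$. Hence

$$\int\frac{p^2}{\sqrt{\nu^2+p^2}+\nu}=\int\Big(\sqrt{\nu^2+p^2}-\nu\Big)\le2\Gamma_N,$$

with the convention $0/0=0$. The denominator is at most $(1+\sqrt2)\max\{p,\nu\}$, so

$$\int_{p\le\nu}\frac{p^2}\nu+\int_{p>\nu}p\le5\Gamma_N.$$

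Take $\Phi=(p/p_g)\mathbf 1[p\le\nu]$. It leaves mass at most $5\Gamma_N$ uncovered, and

$$\|\Phi\|_{L^2(p_g)}^2=\Big(\int\nu\Big)\int_{p\le\nu}\frac{p^2}\nu\le5N\Gamma_N^2.$$

For the converse, take any tuple and write $\rho_i=\Phi_ip_g'+r_i$, where $\Phi_i$ is feasible in Definition 3.2 for radius $R'$. Pointwise,

$$\Big(\sum_i\rho_i^2\Big)^{1/2}\le p_g'\Big(\sum_i\Phi_i^2\Big)^{1/2}+\sum_ir_i.$$

By Jensen's inequality, the integral is at most $\sqrt N R'+\sum_i\int r_i$. Dividing by $N$, taking the infimum over the $\Phi_i$ and then the supremum over tuples gives (2). ∎

## B. Proof of Theorem 3.7

**Privacy.** For all datasets and public coins, each value of $b_k$ has probability in $[(1-\kappa)/2,(1+\kappa)/2]$. The ratio of the endpoints is $e^\epsilon$.

**The local vectors.** Fix $k$ and a function $\Phi$ feasible for $u_R(p_k\|p_g)$. Put $u=1-\int\Phi\,dp_g$, and define

$$B=R\sqrt{m/\ln m},\qquad\Phi'=\min\{\Phi,B\},\qquad v^\circ=\Phi'\eta_k.$$

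Since $(\Phi-B)_+\le\Phi^2/B$, the positive measure $p_k-\Phi'p_g$ has mass at most $u+R^2/B$. Thus, for every $h$,

$$\big|c_k(h)-\mathbf E_{p_g}[v^\circ h]\big|\le u+R\sqrt{(\ln m)/m}.$$

Theorem 2.1 gives

$$\mathbf E\sup_h\big|\langle v^\circ,h\rangle_U-\mathbf E_{p_g}[v^\circ h]\big|\le CR\sqrt{d/m}.$$

The variables $Y_l=\Phi'(x_l)^2/B^2$ are independent, lie in $[0,1]$, and satisfy $\sum_l\mathbf EY_l\le\ln m$. Using $e^Y\le1+(e-1)Y$ and Markov's inequality,

$$\Pr[\|v^\circ\|_U>2R]\le\Pr\Big[\sum_lY_l>4\ln m\Big]\le m^{e-5}\le m^{-2}.$$

Let $A_k=\min_{\|v\|_U\le2R}\sup_h|\langle v,h\rangle_U-c_k(h)|$. We use $v^\circ$ when it is feasible, and otherwise $v=0$, whose error is at most $1$. Taking the infimum over $\Phi$,

$$\mathbf EA_k\le u_R(p_k\|p_g)+CR\sqrt{(d+\ln m)/m}.$$

By the definition of $v_k$,

$$\sup_h|\langle v_k,h\rangle_U-c_k(h)|\le A_k+2\sup_h|\hat c_k(h)-c_k(h)|.\tag{4}$$

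The last term has expectation at most $C\sqrt{d/n}$ by Theorem 2.1.

**The private bits.** For a standard Gaussian vector $g$ and $v\ne0$, we have $\mathbf E[g\operatorname{sign}(g\cdot v)]=\sqrt{2/\pi}\,v/\|v\|_2$. Conditionally on $U$ and the datasets, the vector

$$\hat v=\frac{R\sqrt{2\pi m}}{\kappa K}\sum_kb_kg_k$$

therefore has independent summands and mean $\bar v=\frac1K\sum_kv_k$.

Symmetrize with independent uniform signs $\zeta_k$. The vectors $\zeta_kb_kg_k$ are i.i.d. standard Gaussian and independent of $U$. Since $\kappa\ge\epsilon/3$, Theorem 2.1 yields

$$\mathbf E\sup_h|\langle\hat v-\bar v,h\rangle_U|\le\frac{2R\sqrt{2\pi m}}{\kappa\sqrt K}\,\mathbf E\sup_h|\langle g,h\rangle_U|\le\frac{CR}\epsilon\sqrt{\frac dK}.\tag{5}$$

**Distillation.** The output maximizes $\langle\hat v,h\rangle_U$ over $\mathcal H$. Because $\mathcal L=(1-c)/2$, its excess risk is at most $\sup_h|\langle\hat v,h\rangle_U-c(h)|$. Averaging (4) over $k$ and adding (5) completes the proof. ∎

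## C. Proof of Theorem 3.4

### C.1. The Upper Bound

If $K\epsilon^2\le d$, then $N=1$ and $\Gamma_N=1$, so the bound is trivial. Otherwise $d/(K\epsilon^2)\le2/N$.

Apply Theorem 3.7 with $m=K$ and the pair $(p_g,R)$ of Theorem 3.3. Here $R\ge1$ by Lemma A.1, and $\ln m\le d$ by (3). The excess risk is at most $C(\Gamma_N+\sqrt{d/n})$. It is also at most $1$, which gives the claim.

### C.2. An Inequality for Interactive Protocols

Suppose the clients draw i.i.d. latent variables $V_k\sim\mathcal D$, and each $S_k$ is then drawn from a fixed kernel given $V_k$. Put

$$\bar q_k(\tau,v)=\mathbf E[q_k(\tau,S_k)\mid V_k=v]\in[1,e^\epsilon].$$

By (1), the transcript law $P_{\mathcal D}$ has density $\prod_k\mathbf E_{\mathcal D}\bar q_k$, where each expectation is over $v$.

The following lemma uses this product structure, in the spirit of Braverman et al. (2016). We will combine it with Bessel's inequality, as in Acharya et al. (2023).

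**Lemma C.1.** *For $\epsilon\le1$ and any two latent laws,*

$$\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D'})\le\sum_k\mathbf E_{\tau\sim P_{\mathcal D}}\big(\mathbf E_{\mathcal D'}\bar q_k-\mathbf E_{\mathcal D}\bar q_k\big)^2.$$

*Proof.* Define $1+\delta_k(\tau)=\mathbf E_{\mathcal D'}\bar q_k/\mathbf E_{\mathcal D}\bar q_k$. The divergence equals $-\sum_k\mathbf E_{P_{\mathcal D}}\ln(1+\delta_k)$.

The measure $(1+\delta_k)P_{\mathcal D}$ is the transcript law when only client $k$ switches to $\mathcal D'$. Hence $\mathbf E_{P_{\mathcal D}}\delta_k=0$. Also $\delta_k\ge e^{-1}-1$, and on this range $-\ln(1+\delta)\le-\delta+\delta^2$. The claim follows because $\mathbf E_{\mathcal D}\bar q_k\ge1$. ∎

### C.3. The Heterogeneity Term

Set

$$M=1000N,\qquad D=\lfloor d/10\rfloor,\qquad T=2^{d/10}.$$

If $C_0$ is large enough, then

$$K\epsilon^2/M\le d/1000,\qquad D\ge d/20,\qquad M\le K/1024.\tag{6}$$

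**Step 1: The hard federations.** Choose $\rho_1,\dots,\rho_M\in\mathcal P$ with $\int(\sum_i\rho_i^2)^{1/2}\ge\frac34M\Gamma_M$. Let $\lambda=\frac1M\sum_i\rho_i$ and $\omega=\Gamma_M/256$.

The densities $d\rho_i/d\lambda$ are bounded. So there are functions $f_i$, constant on the cells of one finite partition, with $|f_i-d\rho_i/d\lambda|\le\omega$. Write $f=(f_1,\dots,f_M)$. Then

$$G:=\mathbf E_\lambda\|f\|_2\ge\tfrac34M\Gamma_M-\sqrt M\,\omega.\tag{7}$$

Since $\lambda$ is atomless, each cell splits into $D2^M$ parts of equal measure. Labeling the parts defines maps $J:\mathcal X\to[D]$ and $z:\mathcal X\to\{\pm1\}^M$. Under $\lambda$, the variables $f,J,z$ are independent, and $J,z$ are uniform.

For $\sigma\in\{\pm1\}^{M\times D}$, define a law $\mathcal D_\sigma$ of $V=(I,\xi)$ as follows. The type $I$ is uniform on $[M]$. Given $I=i$, the signs $\xi_1,\dots,\xi_D$ are independent with $\mathbf E\xi_j=\sigma_{ij}/2$. A client with latent variable $(i,\xi)$ has

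$$x\sim\rho_i,\qquad y=\xi_{J(x)}z_i(x).$$

We write $P_\sigma$ for the resulting transcript law.

For $a\in\mathbb R^{M\times D}$ and any classifier $h$, define

$$[a,h]=\mathbf E_\lambda\Big[h\sum_ia_{iJ}z_if_i\Big].$$

Let $a$ be a random matrix with $\frac1D\sum_j\mathbf Ea_{ij}^2\le s^2$ for every $i$. Conditioning on $f$ and applying Cauchy–Schwarz over $(a,J,z)$ gives

$$\mathbf E\sup_h|[a,h]|=\mathbf E\,\mathbf E_\lambda\Big|\sum_ia_{iJ}z_if_i\Big|\le sG.\tag{8}$$

The supremum here is over all classifiers.

Let $h_\sigma=\operatorname{sign}(\sum_i\sigma_{iJ}z_if_i)$. By symmetry of $z$, the quantity

$$W=[\sigma,h_\sigma]=\sup_h|[\sigma,h]|=\mathbf E_\lambda\Big|\sum_iz_if_i\Big|$$

does not depend on $\sigma$. Khintchine's inequality, in the form $\mathbf E|\sum_iz_it_i|\ge\|t\|_2/2$, gives $W\ge G/2$.

For a protocol with output $\hat h=\hat h_\tau$, define

$$r(\sigma,\tau)=1-[\sigma,\hat h_\tau]/W\in[0,2].$$

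This function is affine in $\sigma$. Since $|[\sigma,\hat h_\tau]|\le W$ for every sign matrix, it has the form

$$r(\sigma,\tau)=1-\sum_{i,j}\beta_{ij}(\tau)\sigma_{ij},\qquad\sum_{i,j}|\beta_{ij}(\tau)|\le1.\tag{9}$$

**Step 2: A uniform matrix is hard to learn.** Let $\sigma^{ij}$ be $\sigma$ with entry $(i,j)$ flipped. Then

$$\mathbf E_{\mathcal D_{\sigma^{ij}}}\bar q_k-\mathbf E_{\mathcal D_\sigma}\bar q_k=\frac1M\,\mathbf E_{\mathcal D_\sigma}[\bar q_k\psi_j\mid I=i],\qquad\psi_j=\frac{2-\sigma_{ij}\xi_j}{2+\sigma_{ij}\xi_j}-1.$$

Given $I=i$, the $\psi_j$ are independent with mean $0$ and variance $4/3$. Bessel's inequality gives

$$\sum_j\mathbf E[\bar q_k\psi_j\mid I=i]^2\le\frac43\operatorname{Var}(\bar q_k\mid I=i)\le\frac{(e^\epsilon-1)^2}3\le\epsilon^2.$$

By Lemma C.1, for every $\sigma$ and $i$,

$$\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^{ij}})\le K\epsilon^2/M^2.$$

Now let $\sigma$ be uniform, and let $\iota_{ij}$ be the mutual information between $\sigma_{ij}$ and $\tau$ given the other entries. Convexity of KL gives $\iota_{ij}\le\frac12\mathbf E\,\mathrm{KL}(P_\sigma\|P_{\sigma^{ij}})$. Since the entries are independent, $\mathrm I(\sigma_{ij};\tau)\le\iota_{ij}$ and

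$$\mathrm I(\sigma;\tau)\le\sum_{i,j}\iota_{ij}\le\frac{K\epsilon^2}{2M}\le\frac d{2000}.\tag{10}$$

Put $a_{ij}=\mathbf E[\sigma_{ij}\mid\tau]$. Pinsker's inequality gives $\mathbf Ea_{ij}^2\le2\iota_{ij}$. By (6) and $M\ge1000$,

$$\frac1D\sum_j\mathbf Ea_{ij}^2\le\frac{K\epsilon^2}{M^2D}\le\frac{20}{10^6}.$$

Applying (8), we get $\mathbf E[\sigma,\hat h]=\mathbf E[a,\hat h]\le0.005\,G\le0.01\,W$. Hence $\mathbf Er\ge0.99$.

Let $\bar P=\mathbf E_\sigma P_\sigma$ and $\Lambda_\tau(\sigma)=(dP_\sigma/d\bar P)(\tau)$. Under the joint law of $(\sigma,\tau)$, the variable $\ln\Lambda$ has mean $\mathrm I(\sigma;\tau)$. Its negative part has mean at most $1$, because $t\ln(1/t)\le1$. By (10) and Markov's inequality, for large $d$,

$$\Pr[\Lambda>T]\le\frac{d/2000+1}{\ln T}\le0.05.$$

Since $0\le r\le2$, it follows that

$$\mathbf E_{\tau\sim\bar P}\,\mathbf E_{\sigma\text{ uniform}}\big[\min\{\Lambda_\tau(\sigma),T\}\,r(\sigma,\tau)\big]\ge0.89.\tag{11}$$

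**Step 3: Thinning the class.** The function $\Lambda_\tau$ is determined by the array $\mathbf q=(\bar q_k(\tau,v))_{k,v}\in[1,e]^{KM2^D}$ through

$$\Lambda_{\mathbf q}(\sigma)=\frac{\prod_k\mathbf E_{\mathcal D_\sigma}\bar q_k}{\mathbf E_{\sigma'\text{ uniform}}\prod_k\mathbf E_{\mathcal D_{\sigma'}}\bar q_k}.$$

The family of all such functions does not depend on the protocol. Put $F_{\mathbf q}=\min\{\Lambda_{\mathbf q},T\}$.

We claim that there is a multiset $\mathcal C$ of $2^d$ sign matrices such that

$$\big|\mathbf E_{\sigma\sim\mathcal C}[F_{\mathbf q}\chi]-\mathbf E_{\sigma\text{ uniform}}[F_{\mathbf q}\chi]\big|\le0.1\tag{12}$$

for every $\mathbf q$, whenever $\chi$ is the constant $1$ or a coordinate $\sigma_{ij}$.

To prove this, round the logarithm of each entry of $\mathbf q$ down to a multiple of $1/(100KT)$. The numerator and denominator of $\Lambda_{\mathbf q}$ are each multiplied by a factor in $[e^{-1/(100T)},1]$. So $\ln\Lambda_{\mathbf q}$ changes by at most $1/(100T)$. The map $t\mapsto\min\{e^t,T\}$ is $T$-Lipschitz, so $F_{\mathbf q}$ changes by at most $0.01$. It therefore suffices to obtain deviation $0.08$ for the rounded arrays.

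Draw the members of $\mathcal C$ independently and uniformly. By Hoeffding's inequality and a union bound, the failure probability is at most

$$2(MD+1)\,(100KT+1)^{KM2^D}\exp\big(-0.0032\cdot2^d/T^2\big).$$

Since $M\le K\le2^{d/10}$, the prefactor has logarithm $O(d\,2^{0.3d})$, whereas $2^d/T^2=2^{0.8d}$. The failure probability is below $1$ for large $d$, which proves the claim.

Fix such a $\mathcal C$ and let $\mathcal H=\{h_\sigma:\sigma\in\mathcal C\}$. This class has at most $2^d$ members, so its VC dimension is at most $d$.

Take any $\epsilon$-LDP protocol, possibly designed for this class. It is defined and private on all datasets, so Step 2 applies to it. Using $r\ge0$, and then (9), (11) and (12),

$$\mathbf E_{\sigma\sim\mathcal C}\mathbf E_{\tau\sim P_\sigma}r\ \ge\ \mathbf E_{\tau\sim\bar P}\mathbf E_{\sigma\sim\mathcal C}\big[\min\{\Lambda_\tau,T\}\,r\big]\ \ge\ 0.89-0.2\ >\ \tfrac12.\tag{13}$$

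**Step 4: The risk of the realized federation.** For latent variables $(I_k,\xi^{(k)})$, put

$$\theta_{ij}=\frac1K\sum_k\mathbf 1[I_k=i]\,\xi_j^{(k)}.$$

Every classifier satisfies $|c(h)-[\theta,h]|\le\omega$. Consequently,

$$\mathcal L(\hat h)-\mathcal L(h_\sigma)\ge\frac{W\,r(\sigma,\tau)}{4M}-\sup_h\Big|\Big[\theta-\frac\sigma{2M},h\Big]\Big|-\omega.$$

Given $\sigma$, each $\theta_{ij}$ has mean $\sigma_{ij}/(2M)$ and variance at most $1/(KM)$. By (8), the supremum has expectation at most $G/\sqrt{KM}$.

Average over $\sigma\sim\mathcal C$. By (13), (6) and (7), the expected excess risk is at least

$$\frac GM\Big(\frac1{16}-\sqrt{\frac MK}\Big)-\omega\ \ge\ \frac G{32M}-\omega\ \ge\ \frac{3\Gamma_M}{128}-2\omega\ =\ \frac{\Gamma_M}{64}.$$

Some fixed federation has at least this expected excess risk. Lemma A.1 gives $\Gamma_M\ge\Gamma_N/1000$. Thus $\mathcal E\ge\Gamma_N/64000$ for every $n$.

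### C.4. The Local Sample Term

This part is the parity argument of Kasiviswanathan et al. (2011), applied to batches of noisy examples.

Fix $p\in\mathcal P$ and partition $\mathcal X$ into $2^d$ cells of equal mass, indexed by $\{0,1\}^d$. Let $\mathcal H=\{\chi_s\}$ be the $2^d$ parities of the cell index. They are orthonormal in $L^2(p)$. Put $\beta=\min\{1,\sqrt{d/(4n)}\}$.

In instance $s$, every client has marginal $p$ and label rule $\beta\chi_s$. In a reference instance $*$, the labels are fair coins. Under $*$, the functions

$$\psi_s(S)=\prod_{(x,y)\in S}\big(1+\beta y\chi_s(x)\big)-1$$

are centered and orthogonal, and $\mathbf E\psi_s^2\le(1+\beta^2)^n\le e^{d/4}$.

Apply Lemma C.1 with $V_k=S_k$. Since $\operatorname{Var}(q_k)\le1$, Bessel's inequality gives

$$2^{-d}\sum_s\mathrm{KL}(P_*\|P_s)\le Ke^{d/4}2^{-d}\le2^{-d/2}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_s$ and $P_*$ is at most $2^{-d/4}$. Orthonormality gives $2^{-d}\sum_s\mathbf E_p[h\chi_s]\le2^{-d/2}$ for every classifier $h$. Hence, for large $d$,

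$$2^{-d}\sum_s\mathbf E_{P_s}\mathbf E_p[\hat h\chi_s]\le2^{-d/2}+2\cdot2^{-d/4}\le\tfrac12.$$

The excess risk in instance $s$ is $\frac\beta2(1-\mathbf E_p[\hat h\chi_s])$. Therefore

$$\mathcal E\ge\beta/4\ge\tfrac18\min\{1,\sqrt{d/n}\}.$$

The larger of the two lower bounds is at least half their sum. This proves Theorem 3.4. ∎

## D. Proof of Theorem 3.5

The upper bound follows from Theorem 3.4 and $\Gamma_N(\mathcal P')\le2\Gamma_N(\mathcal P)$.

For the lower bound, consider either construction of Appendix C. It uses finitely many atomless feature distributions. It also has a finite partition on whose cells all hypotheses and all label rules are constant.

By Lyapunov's convexity theorem, each cell splits into $2\ell$ parts that have equal mass under each of these feature distributions. Pair the parts within each cell. Draw a function $y^*$ by labeling one uniformly chosen part of each pair $+1$ and the other $-1$, independently across pairs.

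Replace each client distribution by

$$Q_k'=\big(1+y\,y^*(x)\big)Q_k.$$

This is a probability distribution under which $y=y^*(x)$ almost surely. Its feature marginal is $(1+\eta_ky^*)p_k\le2p_k$. Each $h\in\mathcal H$ has the same risk under $Q_k'$ as under $Q_k$, because $y^*$ has mean zero on each pair while $h$ and $\eta_k$ are constant there.

Consider the $nK$ training examples together with one test example from a uniformly chosen client. When their features lie in distinct pairs, the likelihood ratio $\prod_t(1+y_ty^*(x_t))$ has mean $1$ over $y^*$. Under the original law, two of them share a pair with probability at most $(nK+1)^2/\ell$.

After averaging over $y^*$, the two joint laws are therefore within $(nK+1)^2/\ell$ in total variation. The expected excess risk of any protocol changes by at most this amount. Letting $\ell\to\infty$ transfers both lower bounds. ∎

## E. Proofs of the Corollaries and Table 2

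**Corollary 3.6.** Truncating the odds at $B$ gives $u_{\sqrt B}(p\|p_g)\le p(p/p_g>B)$. Conversely, Cauchy–Schwarz gives $p(E)\le u_R(p\|p_g)+R\sqrt{p_g(E)}$ for every event $E$. So uniform integrability of the odds is equivalent to $\sup_pu_R(p\|p_g)\to0$ as $R\to\infty$.

If this holds, choose $R\ge1$ with $\sup_pu_R\le\alpha/2$. Theorem 3.7 with large $m$ proves part 1.

Next suppose $\Gamma_N\to0$. Let $(p_g^{(N)},R_N)$ be given by Theorem 3.3, and put $p_g=\sum_{N\ge1}2^{-N}p_g^{(N)}$. Since $p_g\ge2^{-N}p_g^{(N)}$,

$$u_{2^{N/2}R_N}(p\|p_g)\le u_{R_N}(p\|p_g^{(N)})\le5\Gamma_N\qquad\text{for all }p\in\mathcal P.$$

Thus the odds against $p_g$ are uniformly integrable. If no such generator exists, monotonicity therefore gives $\inf_N\Gamma_N>0$. Theorem 3.4 proves part 2 with $\alpha_0=c_0\inf_N\Gamma_N$. ∎

**Corollary 3.8.** If $N=1$, then $\gamma=1$ and there is nothing to prove. Otherwise take $p_g$ and the truncated odds $\Phi_k$ from Appendix A. Let $E=\{\bar p\ge\gamma^{2/3}p_g\}$ and $\Phi_k'=\Phi_k(p_g/\bar p)\mathbf 1_E$. Then $\Phi_k'\bar p\le p_k$ and

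$$\|\Phi_k'\|_{L^2(\bar p)}^2\le\gamma^{-2/3}\cdot5N\Gamma_N^2\le R^2.$$

The average uncovered mass is at most $5\Gamma_N+\bar p(E^c)\le6\gamma^{2/3}$. Now apply Theorem 3.7 with generator $\bar p$, as in Appendix C.1. ∎

**Table 2.** Each lower bound uses a partition into sets of equal $p_g$-mass.

*Row 1.* Inequality (2) with $R'=\sqrt A$ gives the upper bound. For the lower bound, use the conditional distributions of $p_g$ on $A$ sets. If $N\le A$, distinct sets give $\Gamma_N=1$. Otherwise, using each at least $N/(2A)$ times gives $\Gamma_N\ge\sqrt{A/(2N)}$.

*Row 2.* From $\|a\|_2\le\|a\|_s$ and Jensen's inequality, $\Gamma_N\le(2N)^{1/s}/N$. For the lower bound, use $N$ sets $E_i$ and

$$\rho_i=(1-\theta)p_g+\theta\,p_g(\cdot\mid E_i).$$

Whenever these belong to $\mathcal P$, they give $\Gamma_N\ge\theta$. Their odds have $L^s(p_g)$ norm at most $1+\theta N^{1-1/s}$. So $\theta=(\sqrt2-1)N^{1/s-1}$ is admissible.

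*Row 3.* For $N\ge3$, convexity of KL shows that $\theta=1/\ln N$ is admissible in the same construction. For the upper bound, $\mathbf E_p(\ln\Phi)_+\le2$, so $p(\Phi>\sqrt N)\le4/\ln N$. Inequality (2) with $R'=N^{1/4}$ gives $\Gamma_N\le4/\ln N+N^{-1/4}$.

*Row 4.* The choice $\theta=1$ is admissible. ∎

## F. Limitation

The results concern binary classification, equally sized clients and pure LDP with $\epsilon\le1$. The lower bound is a worst case over classes and requires atomless distributions and the range (3). Particular classes can be easier, and the constants are not optimized.

The sharp rate assumes that $\mathcal P$ is known. Corollary 3.8 replaces this knowledge by pooled unlabeled data, and we do not determine the optimal rate in that model. In particular, our lower bound does not cover side information that depends on the realized federation.

The one-bit cost refers to the uplink and excludes the public coins. The protocol relies on weighted ERM, and we make no claim that ERM or the optimal generator can be computed efficiently in general.
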